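# The Relation between Driver Sizing and Optimal Wire Sizing under Exact Delay for Exponential Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cong and Koh proved that, for a weighted sum of Elmore delays, a stronger driver never calls for a narrower wire anywhere in a routing tree. We extend this *DS/WS relation* to the exact delay of an RLC tree of π-segments driven by an exponential input $e^{st}$. The Elmore model is the case $s=0$.

For discrete widths and weighted delay plus power, the relation holds whenever an explicit *shielding number* $\Lambda$ is at most 1. This condition always holds when $s=0$, and it holds for every $s$ when there is one critical sink. The constant is best possible: for every $\epsilon>0$, among instances with $\Lambda\le1+\epsilon$ the relation can fail and optimal sizing is NP-hard.

For widths chosen from intervals and a delay-only objective, no condition is needed. The relation holds for every $s\ge0$, for worst-case as well as weighted delay. Moreover, every local optimum is the unique global optimum. For a fixed number of linear driver stages with real sizes, the lower and upper bounds of Cong and Koh converge to the joint optimum.

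## 1 Introduction

The driver of a net and the widths of its wires have to be chosen together, since each changes what is best for the other. Cong and Koh [5, Theorem 5] determined the direction of this dependence. When a weighted sum of Elmore delays [9] is minimized over discrete widths, lowering the driver resistance can only widen the optimal wires. Their algorithms for simultaneous driver and wire sizing rest on this DS/WS relation and on the wiresizing theory of Cong and Leung [7].

Sizing under the Elmore model has since been studied extensively. Cong and He [4] extended the dominance property of local refinement to a large class of objectives. Lillis, Cheng and Lin [14] handled discrete widths and timing constraints by dynamic programming. For continuous widths the delay is a posynomial [10], so even worst-case delay leads to a convex program [13, 17]. Fast algorithms were given by Chu and Wong [2, 3] and by Chen, Chu and Wong [1]. Lagrangian relaxation reduces worst-case delay to weighted delay. It does not transfer the DS/WS relation, however, because the multipliers change with the driver.

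The Elmore model ignores inductance, the speed of the input, and resistive shielding [16], by which a narrow wire hides part of its load from the driver. Sizing methods based on higher moments [6, 15] account for these effects but, as far as we know, do not guarantee global optimality. Vandenberghe, Boyd and El Gamal [20] obtain global optima for the dominant time constant of an RC circuit, which is a single number for the whole circuit. We know of no DS/WS relation for a delay model with shielding, or for worst-case delay in any model.

We keep the π-circuit of [5], add inductance, and use its exact delay for the input $e^{st}$. Our results are as follows.

1. For discrete widths and weighted delay plus power, the DS/WS relation holds if the shielding number at the stronger driver is at most 1 (Theorem 1). The theorem of Cong and Koh is the case $s=0$.
2. For continuous widths and a delay-only objective, it holds on every tree and for every $s\ge0$. The objective may be weighted delay, worst-case delay against required arrival times, or a soft maximum between the two (Theorem 2). For a fixed number of linear driver stages with real sizes, the bounds of [5] converge to the joint optimum (Theorem 3).
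3. The constant 1 in Theorem 1 cannot be increased. Arbitrarily close above it, all $2^n$ assignments of two widths to $n$ segments can be uniquely optimal for different drivers, and finding an optimum is NP-hard (Theorem 4).

Two standard ideas are used: lattice comparison of minimizers, due to Topkis [19], and the logarithmic convexity of posynomials [8]. Neither applies directly, since shielding can destroy both submodularity and convexity. The main new step is an inequality (Lemma 5) that can still be carried from the sinks to the source.

Section 2 defines the model. Sections 3 and 4 treat discrete and continuous widths. Section 5 gives the counterexamples and the hardness result, and Section 6 lists open questions. Lemma 5 is proved in the Appendix.

## 2 Problem Formulation

### 2.1 Exact Delay Model for Interconnect

Let $T$ be a tree with $n$ segments, rooted at the source $N_+$. Some of its nodes are sinks $N_1,\dots,N_m$. Each node $v$ has a fixed capacitance $\gamma_v\ge0$, comprising load and fringing capacitance, and $\gamma_v>0$ at the leaves. We write $E=(u,v)$ for a segment whose end $u$ is nearer the source, and $Ans(E)$ for the set of segments between $N_+$ and $u$.

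A segment of width $w_E$ is a π-circuit. It has a capacitance $c_Ew_E$ at each end, a series resistance $r_E/w_E$, and a series inductance $l_E/w_E+l'_E$. Here $c_E,r_E>0$ and $l_E,l'_E\ge0$. For $s\ge0$ its series impedance is
$$z_E=a_E/w_E+b_E,\qquad a_E=r_E+sl_E>0,\quad b_E=sl'_E\ge0 .$$

The width $w_E$ belongs to a set $\Omega_E\subset(0,\infty)$, which is finite or a closed bounded interval. An assignment $\mathcal W$ *dominates* $\mathcal W'$ if $w_E\ge w'_E$ for all $E$. The smallest and largest assignments are $\mathcal W_{MIN}$ and $\mathcal W_{MAX}$.

Apply the voltage $e^{st}$, $-\infty<t<\infty$, to the source through a driver resistance $R>0$. Every voltage and current is then a multiple of $e^{st}$. Let $sC_v$ be the admittance of the tree from node $v$ downward, and $sC_E$ that of segment $E=(u,v)$ together with everything below it. Kirchhoff's laws give
$$C_v=\gamma_v+\sum_{E\text{ leaving }v}C_E,\qquad q_E=C_v+c_Ew_E,\qquad A_E=1+sz_Eq_E,\qquad C_E=c_Ew_E+\frac{q_E}{A_E}. \tag{1}$$
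The voltage at $u$ is $A_E$ times that at $v$, and the input is $1+sRC_T$ times the voltage at the source, where $C_T=C_{N_+}$.

Put $\psi(x)=s^{-1}\ln(1+sx)$. The voltage at $N_i$ is $e^{s(t-t_i)}$, where
$$t_i=\psi(RC_T)+\sum_{E\text{ between }N_+\text{ and }N_i}\psi(z_Eq_E). \tag{2}$$
Thus $t_i$ is the exact delay at every threshold. By causality, it does not matter what the input does after the sinks have crossed the threshold.

For $s=0$ we put $\psi(x)=x$. Then $C_T$ is the total capacitance and Eqn. (2) is the Elmore delay used in [5]. All quantities are continuous at $s=0$, in agreement with the known fact that Elmore delay is the limit for slow inputs [11].

The diffusion capacitance $C_{DR}$ of a driver of resistance $R_d$ needs no separate treatment. Its product with $R_d$ is independent of the driver size, and $\psi(R_d(C_{DR}+C_T))=\psi(R_dC_{DR})+\psi(RC_T)$ for $R=R_d/(1+sR_dC_{DR})$.

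By Eqn. (1), $\partial C_E/\partial C_v=A_E^{-2}>0$ and $\partial C_E/\partial w_E>0$. Hence *each $C_v$ and $C_E$ has a positive partial derivative in every width of its subtree*. We use this fact throughout.

### 2.2 Optimization Objectives

The sinks have weights $\lambda_i\ge0$ that sum to 1. A sink is *critical* if $\lambda_i>0$. Let $H(E)$ be the total weight of the sinks below $E$. The first objective is that of [5], with $\alpha\ge0$ pricing the power spent on wire capacitance.

**Formulation 1** *Given finite sets $\Omega_E$, minimize*
$$obj(R,\mathcal W)=\sum_i\lambda_it_i+\alpha\sum_E2c_Ew_E=\psi(RC_T)+\sum_EH(E)\,\psi(z_Eq_E)+\alpha\sum_E2c_Ew_E. \tag{3}$$

For the second objective, let $\tau_i$ be the required arrival time of $N_i$, and fix $\beta\in[0,\infty]$. Define
$$\Phi(x)=\begin{cases}\sum_i\lambda_ix_i&\text{if }\beta=0,\\[2pt] \beta^{-1}\ln\sum_i\lambda_ie^{\beta x_i}&\text{if }0<\beta<\infty,\\[2pt] \max_{i:\lambda_i>0}x_i&\text{if }\beta=\infty.\end{cases} \tag{4}$$
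This function is convex and nondecreasing. Adding a constant to every $x_i$ adds the same constant to $\Phi$.

**Formulation 2** *Given intervals $\Omega_E$, minimize $t(R,\mathcal W)=\Phi(t_1-\tau_1,\dots,t_m-\tau_m)$.*

## 3 Driver and Wire Sizing with Discrete Widths

**Definition 1** *Let $R_E=R+\sum_{E'\in Ans(E)}H(E')z_{E'}$, evaluated at $\mathcal W_{MIN}$, and let $\bar C_E=C_E(\mathcal W_{MAX})$. The* shielding number *is*
$$\Lambda(R)=\max_{E:\,H(E)>0}\;(1-H(E))\,(1+sR_E\bar C_E)^2, \tag{5}$$
*where an empty maximum is 0.*

The shielding number is nondecreasing in $R$ and can be computed in linear time. It is at most 1 when $s=0$, and it is 0 when there is one critical sink. More generally, $\Lambda\le1$ if $2sR_E\bar C_E\le H(E)$ whenever $0<H(E)<1$, since $(1-H)(1+H/2)^2\le1$.

### 3.1 Properties of the Weighted Delay

We first study the cost of adding capacitance at a node $v$. Take the term $\psi(RC_T)$ of Eqn. (3) and the terms $H(E)\psi(z_Eq_E)$ of the segments between $N_+$ and $v$. Regard their sum as a function of a variable $x\ge0$ substituted for $C_v$ in Eqn. (1), with all widths fixed. Let $\rho_v(x)$ be its derivative. For $E=(u,v)$ the chain rule gives
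$$\rho_{N_+}(x)=\frac{R}{1+sRx},\qquad \rho_v=\frac{\rho_u(C_u)}{A_E^2}+\frac{H(E)z_E}{A_E}. \tag{6}$$

**Lemma 1** *For all $x\ge0$, we have $\rho_v'\le-s\rho_v^2$ and $0<\rho_v\le R+\sum H(E)z_E$, the sum being over the segments between $N_+$ and $v$.*

**Proof:** The bounds on $\rho_v$ follow from Eqn. (6) and $A_E\ge1$. The first inequality is an equality at the source. Suppose it holds at $u$. Dropping the subscript $E$ and using $H\ge H^2$,
$$-\rho_v'=\frac{-\rho_u'}{A^4}+\frac{2sz\rho_u}{A^3}+\frac{sHz^2}{A^2}\ \ge\ s\left(\frac{\rho_u}{A^2}+\frac{Hz}{A}\right)^2=s\rho_v^2.\qquad\square$$

If $H(E)=0$, then $obj$ is strictly increasing in $w_E$. Such a segment has minimum width in every optimal solution, and we fix it at that width for the rest of this section.

Write $\wedge$ and $\vee$ for componentwise minimum and maximum. A function $f$ is *submodular* if $f(x\wedge y)+f(x\vee y)\le f(x)+f(y)$. A smooth function on a box is submodular if all its mixed second derivatives are nonpositive [19].

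**Lemma 2** *If $\Lambda(R)\le1$, then $obj(R,\cdot)$ is submodular in the widths of the segments with $H(E)>0$.*

**Proof:** Let these widths range over the real intervals spanned by the sets $\Omega_E$. We first show that, for each such segment $E=(u,v)$ and each node $o$, the value $\rho_o(C_o)$ is nonincreasing in $w_E$.

Suppose $E$ is not between $N_+$ and $o$. Widening $E$ changes no impedance on that path, and it can only increase $C_T$ and the factors $A$ on the path. The claim follows from Eqn. (6).

Suppose $E$ is on the path. Then $\rho_o$ is an increasing affine function of $\rho_v$ whose coefficients do not involve $w_E$, so we may take $o=v$. Widening $E$ increases $c_Ew_E$ and decreases $z_E$. The first change increases $C_u$ and does not decrease $A_E$, so it does not increase $\rho_v$.

For the second change, put $y=q_E/A_E$. We have $\partial A_E/\partial z_E=sq_E$ and $\partial C_u/\partial z_E=-sy^2$. By Lemma 1,
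$$A_E^2\,\frac{\partial\rho_v}{\partial z_E}=H(E)-2sy\rho_u-sy^2\rho_u'\ \ge\ (1-sy\rho_u)^2-(1-H(E)). \tag{7}$$
Lemma 1 also gives $(1/\rho_u)'\ge s$ and $\rho_u(0)\le R_E$. Since $C_u\ge y$, we obtain $1/\rho_u(C_u)\ge1/R_E+sy$. Since $y\le\bar C_E$,
$$1-sy\rho_u\ \ge\ \frac1{1+syR_E}\ \ge\ \frac1{1+sR_E\bar C_E}.$$
Thus $\Lambda(R)\le1$ makes the right side of Eqn. (7) nonnegative, which proves the claim.

Now take two distinct segments $E,F$ with positive $H$, named so that $E$ is not below $F$. Let $o$ be the upper end of $F$. Then
$$\frac{\partial\, obj}{\partial w_F}=\rho_o(C_o)\,\frac{\partial C_F}{\partial w_F}+(\text{terms independent of }w_E).$$
The factor $\partial C_F/\partial w_F$ is positive and independent of $w_E$. By the claim, the mixed derivative is nonpositive. □

### 3.2 Relation between Driver Sizing and Optimal Wire Sizing

**Theorem 1 (DS/WS Relation for Discrete Widths):** *In Formulation 1, let $s\ge0$, $R<R'$ and $\Lambda(R)\le1$. Then every optimal assignment for $R$ dominates every optimal assignment for $R'$.*

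**Proof:** We use the comparison argument of [19]. Let $\mathcal W$ and $\mathcal W'$ be optimal for $R$ and $R'$, and put $\mathcal U=\mathcal W\wedge\mathcal W'$. Since $obj(R,\mathcal W\vee\mathcal W')\ge obj(R,\mathcal W)$, Lemma 2 gives $obj(R,\mathcal U)\le obj(R,\mathcal W')$.

Suppose $\mathcal U\ne\mathcal W'$. Then $C_T(\mathcal U)<C_T(\mathcal W')$. The difference
$$obj(R',\cdot)-obj(R,\cdot)=\psi(R'C_T)-\psi(RC_T)$$
is strictly increasing in $C_T$. Hence $obj(R',\mathcal U)<obj(R',\mathcal W')$, a contradiction. □

**Corollary 1** *Suppose each segment has at most $r$ widths and $\Lambda(\bar R)\le1$. Any choice of one optimal assignment for each $R\in(0,\bar R]$ contains at most $n(r-1)+1$ distinct assignments. For each such $R$, an optimum can be found with a number of evaluations of $obj$ and arithmetic operations that is polynomial in $nr$.*

**Proof:** By Theorem 1 the chosen assignments form a chain, which gives the count. Encode an assignment by the set of pairs $(E,j)$ for which $w_E$ exceeds the $j$-th smallest width. These sets are closed under union and intersection. A submodular function on such a ring family can be minimized with polynomially many evaluations and operations [18]. □

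## 4 Driver and Wire Sizing with Continuous Widths

We now consider Formulation 2, with no assumption on $\Lambda$. In Section 4.1 we assume $s>0$ and choose the unit of time so that $s=1$. The case $s=0$ will follow by a limit.

### 4.1 Properties of Stationary Solutions

A *subtree* $S$ is either $T_v$, the tree from node $v$ downward, or $T_E$, the segment $E=(u,v)$ together with $T_v$. The sinks of $T_E$ are those of $T_v$. We write $C_S$ for $C_v$ or $C_E$, and $t_i^S$ for the delay from the top of $S$ to a sink $N_i$ of $S$. Let $\lambda(S)$ be the total weight of these sinks.

If $\lambda(S)>0$, let $\Phi_S$ be the measure (4) of the numbers $t_i^S-\tau_i$, with weights $\lambda_i/\lambda(S)$. Thus
$$\Phi_{T_E}=\Phi_{T_v}+\ln A_E,\qquad t(R,\mathcal W)=\ln(1+RC_T)+\Phi_T .$$

A probability vector $\pi$ on the critical sinks of $S$ is *active* at $\mathcal W$ if

- $\pi_i=\dfrac{\lambda_i}{\lambda(S)}e^{\beta(t_i^S-\tau_i-\Phi_S)}$, when $\beta<\infty$;
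- $\pi$ is supported on sinks with $t_i^S-\tau_i=\Phi_S$, when $\beta=\infty$.

Active vectors are subgradients of the measure, so for every $\mathcal W'$,
$$\Phi_S(\mathcal W')-\Phi_S(\mathcal W)\ \ge\ \sum_i\pi_i\big(t_i^S(\mathcal W')-t_i^S(\mathcal W)\big). \tag{8}$$
If an active vector gives positive mass to a smaller subtree, its normalized restriction is active for that subtree.

A point $x$ of a box is *stationary* for a smooth function $f$ if $\nabla f(x)\cdot(x'-x)\ge0$ for all $x'$ in the box.

**Definition 2** *For $\mu>0$, an assignment $\mathcal W$ on $S$ is* $\mu$-stationary *if $\lambda(S)>0$ and $\mathcal W$ is stationary for $\mu\sum_i\pi_it_i^S+C_S$, for some fixed vector $\pi$ active at $\mathcal W$. It is* 0-stationary *if all its widths are minimum.*

The following notation describes one segment $E=(u,v)$. Drop the subscript $E$, write $X=C_v$, and for a real number $g$ put
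$$q=X+cw,\qquad p=g+cw,\qquad A=1+zq,\qquad B=1+zp,\qquad N(g,w,X)=p+q+zpq.$$
Expanding the products gives
$$N=A\,(g+C_E)=p+Bq,\qquad AB=1+zN. \tag{9}$$
The number $g$ plays the part of the conductance of a driver at $u$. Inside a tree it can be negative.

**Lemma 3** *If $N>0$ on a box of triples $(g,w,X)$ with $w,X>0$, then $\ln N$ is submodular on that box.*

**Proof:** We have $\partial\ln N/\partial g=1/(g+C_E)$, which decreases in $w$ and in $X$. By Eqn. (9), $B>0$ and $\partial\ln N/\partial X=1/(q+p/B)$. This decreases in $w$, because $z'(w)<0$ and
$$\frac{\partial}{\partial w}\Big(q+\frac pB\Big)=c+\frac{c-z'(w)p^2}{B^2}>0.\qquad\square$$

**Lemma 4** *Let $\mathcal W$ be $\mu$-stationary on $S$, with $\mu>0$ and active vector $\pi$.*

1. *If $S=T_v$ and $E_1,\dots,E_h$ leave $v$, then $\mathcal W$ is $\mu\theta_j$-stationary on $T_{E_j}$, where $\theta_j$ is the mass of $\pi$ on $T_{E_j}$.*
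2. *If $S=T_E$, put $g=\mu-C_E(\mathcal W)$. Then $N>0$ and $B>0$ at $\mathcal W$, the width $w$ is stationary for $N(g,\cdot,X)$, and $\mathcal W$ is $(N/B)$-stationary on $T_v$.*

**Proof:** (1) Up to a constant, the function in Definition 2 is a sum of one term for each $T_{E_j}$, and these terms have disjoint variables. If $\theta_j>0$, the term has the required form. If $\theta_j=0$, it is $C_{E_j}$. Its partial derivatives are positive, so stationarity forces minimum widths.

(2) By Eqn. (9), $N=A\mu>0$ and hence $B>0$. Let $f=\sum_i\pi_it_i^{T_v}$. With $g$ held fixed, the gradient of $\mu(f+\ln A)+C_E$ at $\mathcal W$ is $(N\nabla f+\nabla N)/A$. Its $w$-component is $(\partial N/\partial w)/A$. Its other components form the vector $(N\nabla f+B\nabla X)/A$. □

The next lemma turns stationarity into a global statement. When $S$ is clear we omit it, and we write $C^*,\Phi^*$ and $C',\Phi'$ for values at $\mathcal W^*$ and $\mathcal W'$.

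**Lemma 5 (Support Inequality):** *Let $\mathcal W^*$ be $\mu$-stationary on $S$, with $\mu>0$. For every $\mathcal W\ne\mathcal W^*$ on $S$ and every $\eta\ge\min(\mu,C^*)$,*
$$C-C^*\ >\ \eta\left(e^{\mu(\Phi^*-\Phi)/\eta}-1\right). \tag{10}$$

The proof is in the Appendix. Taking $\eta=\mu$, taking $\eta=C^*$, and using $e^x-1\ge x$, we obtain respectively
$$e^{\Phi}(g+C)>e^{\Phi^*}(g+C^*)>0,\qquad\text{where } g=\mu-C^*, \tag{11}$$
$$\mu(\Phi-\Phi^*)+C^*\ln(C/C^*)>0, \tag{12}$$
$$C-C^*>\mu(\Phi^*-\Phi). \tag{13}$$
Eqn. (13) also holds for $\mu=0$, since the minimum assignment uniquely minimizes $C$.

**Lemma 6** *Let $\mathcal W\ne\mathcal W'$ be $\mu$- and $\mu'$-stationary on $S$, with $C\le C'$. Then $C<C'$, $\Phi>\Phi'$ and $\mu<\mu'$. If $\mu>0$, then also $\mu-C<\mu'-C'$ and $\mu/C<\mu'/C'$.*

**Proof:** The assignments differ, so $\lambda(S)>0$. Put $\Delta=\Phi-\Phi'$. Applying Eqn. (13) at both assignments gives
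$$\mu\Delta<C'-C<\mu'\Delta.$$
Since $C'-C\ge0$, we get $\Delta>0$, and then $\mu<\mu'$ and $C<C'$.

Let $\mu>0$, $g=\mu-C$ and $g'=\mu'-C'$. Multiplying the two instances of Eqn. (11) gives $(g+C')(g'+C)>(g+C)(g'+C')$. This says $(g'-g)(C'-C)>0$, so $g<g'$. The two instances of Eqn. (12) give $\mu/C<\ln(C'/C)/\Delta<\mu'/C'$. □

**Lemma 7** *If $\mathcal W$ and $\mathcal W'$ are $\mu$- and $\mu'$-stationary on $S$ and $C\le C'$, then $\mathcal W'$ dominates $\mathcal W$.*

**Proof:** We use induction from the leaves. The claim is trivial if $\mathcal W=\mathcal W'$ or $\mu=0$. Otherwise all conclusions of Lemma 6 hold.

(Case 1: $S=T_v$.) Let $\theta_j,\theta'_j$ be as in Lemma 4, and let the subscript $j$ refer to $T_{E_j}$. By induction it suffices to show that $C_j\le C'_j$ for all $j$.

Suppose $C_j>C'_j$. Lemma 6, applied to $T_{E_j}$ with the roles reversed, gives $\Phi_j<\Phi'_j$ and $\mu'\theta'_j<\mu\theta_j$. Since $\mu<\mu'$, it follows that $\theta'_j<\theta_j$.

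On the other hand, $\Phi>\Phi'$ gives $\Phi_j-\Phi<\Phi'_j-\Phi'$. If $\beta<\infty$, then
$$\theta_j=\frac{\lambda(T_{E_j})}{\lambda(S)}e^{\beta(\Phi_j-\Phi)}\le\theta'_j.$$
If $\beta=\infty$, then $\Phi_j<\Phi'_j\le\Phi'<\Phi$, so $\theta_j=0\le\theta'_j$. Either way we have a contradiction.

(Case 2: $S=T_E$.) Let $g=\mu-C$ and $g'=\mu'-C'$, so that $g<g'$. Put $V=\exp\Phi_{T_v}$ and $f_g=V\cdot N(g,w,X)=e^{\Phi}(g+C_E)$. By Eqn. (11), $\mathcal W$ and $\mathcal W'$ are the unique minimizers of $f_g$ and $f_{g'}$, and both minima are positive. In particular $g+C_E(\mathcal W_{MIN})>0$. Since $C_E$ increases in $w$ and $X$, we have $N>0$ on
$$[g,g']\times\Omega_E\times[C_v(\mathcal W_{MIN}),C_v(\mathcal W_{MAX})].$$

Form $\mathcal W^-$ from the width $\min(w,w')$ and whichever of the two assignments on $T_v$ has the smaller $C_v$. Form $\mathcal W^+$ from $\max(w,w')$ and the other assignment on $T_v$. This exchange preserves the product of the two values of $V$. By Lemma 3,
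$$f_g(\mathcal W^-)\,f_{g'}(\mathcal W^+)\le f_g(\mathcal W)\,f_{g'}(\mathcal W').$$
Uniqueness forces $\mathcal W^-=\mathcal W$, so $w\le w'$ and $X\le X'$. By Lemma 4 and induction, $\mathcal W'$ also dominates $\mathcal W$ on $T_v$. □

### 4.2 Relation between Driver Sizing and Optimal Wire Sizing

**Theorem 2 (DS/WS Relation for Continuous Widths):** *In Formulation 2, let $s\ge0$, $\beta\in[0,\infty]$ and the required times be arbitrary.*

1. *For each $R>0$, the function $t(R,\cdot)$ has exactly one local minimizer $\mathcal W^*(R)$, and it is the global minimizer.*
2. *If $R<R'$, then $\mathcal W^*(R)$ dominates $\mathcal W^*(R')$, and*
$$1\le\frac{C_T(\mathcal W^*(R))}{C_T(\mathcal W^*(R'))}\le\frac{R'}R .$$

**Proof:** A global minimizer exists by compactness. First let $s>0$, scaled to $s=1$, and let $\mathcal W$ be a local minimizer.

We claim that $\mathcal W$ is stationary for $\ln(1+RC_T)+\sum_i\pi_it_i^T$ for some active $\pi$. For $\beta<\infty$ this is the chain rule. For $\beta=\infty$, the derivative of $t(R,\cdot)$ toward any $\mathcal W'$ is nonnegative. It equals the maximum, over active $\pi$, of the derivative of this function toward $\mathcal W'$. The latter is affine in $\pi$ and in $\mathcal W'$, so the minimax theorem supplies one $\pi$ that works for all $\mathcal W'$.

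Hence $\mathcal W$ is $\mu$-stationary with $\mu=1/R+C$. By Eqn. (11), it is the unique minimizer of $e^{\Phi_T}(1/R+C_T)=e^{t(R,\cdot)}/R$. This proves (1).

Let $\mathcal W$ and $\mathcal W'$ be optimal for $R<R'$, and suppose they differ. Since $\mu-C=1/R>1/R'=\mu'-C'$, Lemma 6 excludes $C\le C'$. So $C'<C$, and $\mathcal W$ dominates $\mathcal W'$ by Lemma 7. Lemma 6 also gives $\mu'/C'<\mu/C$, which is $RC<R'C'$. This proves (2).

Now let $s=0$. In the variables $\ln w_E$, the term $RC_T$ is strictly convex. The remaining term is a convex nondecreasing function of posynomials, and so is convex, as in [10, 17]. This proves (1). As $s\to0$, the objective and $C_T$ converge uniformly on the compact set of assignments. The minimizers therefore converge to the unique minimizer for $s=0$, and the inequalities in (2) pass to the limit. □

When $s=0$, the power term of Eqn. (3) only replaces $R$ by $R+\alpha$, up to a constant. So under the Elmore model, Theorem 2 also covers worst-case delay plus power.

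### 4.3 Lower and Upper Bound Computation

Let the tree be driven by $k\ge2$ cascaded drivers of sizes $d_1=1$ and $d_2,\dots,d_k\in(0,\infty)$. Driver $i$ is modeled as a linear stage of unit gain, with resistance $R_1/d_i$ and input capacitance $C_gd_i$. Put $d_{k+1}=C_T(\mathcal W)/C_g$. Up to a constant, the total delay is
$$\sum_{i=1}^{k}\psi\big(R_1C_g\,d_{i+1}/d_i\big)+\Phi_T(\mathcal W). \tag{14}$$
Since $\psi(e^x)$ is strictly convex, the unique best sizes for a given $\mathcal W$ have the familiar constant stage ratio: $d_i=(C_T/C_g)^{(i-1)/k}$.

The LU-Bound algorithm of [5] alternates this driver sizing step with optimal wiresizing. It is run once from $\mathcal W_{MIN}$ and once from $\mathcal W_{MAX}$. Cong and Koh observed that the two runs usually meet in their discrete experiments. In the present setting they always have the same limit.

**Theorem 3** *Under the assumptions of Theorem 2, the objective (14) has a unique minimizer over driver and wire sizes. The two runs converge to it monotonically, one from below and one from above. After $j$ iterations their last-driver sizes $d^{\,l}$ and $d^{\,u}$ satisfy*
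$$\ln\frac{d^{\,u}}{d^{\,l}}\le\Big(1-\frac1k\Big)^{j}\ln\frac{C_T(\mathcal W_{MAX})}{C_T(\mathcal W_{MIN})}.$$

**Proof:** One iteration maps the last-driver size $d$ to
$$\Gamma(d)=\big(C_T(\mathcal W^*(R_1/d))/C_g\big)^{1-1/k}.$$
By Theorem 2, $\Gamma$ is nondecreasing, and $\ln\Gamma$ is a contraction in $\ln d$ with ratio $1-1/k$. It therefore has a unique fixed point.

A joint minimizer exists, by eliminating the driver sizes and using compactness. Its last-driver size is a fixed point of $\Gamma$ and determines all other sizes. So the minimizer is unique.

The first iterates of the two runs satisfy the stated bound with equality, and all values of $\Gamma$ lie between them. Monotone convergence of $d$ and the bound follow by induction. The widths converge monotonically by Theorem 2, since a unique minimizer over a compact set depends continuously on $R$. □

## 5 Limits of the DS/WS Relation

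In this section $T$ is a path without inductance. Segment $j$ has length $L_j$, resistance $L_j/w_j$ and total capacitance $\kappa L_jw_j$, where $\kappa>0$ is small. Sink $N_1$ is at the source and has no load. Sink $N_2$ is at the far end and has load 1. Both have weight $1/2$.

### 5.1 Weighted Delay

Let $s=1$, with no other loads. If wire capacitance is ignored, the weighted delay depends only on the total resistance $z=\sum_jL_j/w_j$, and equals
$$D_R(z)=\ln(1+R+z)-\tfrac12\ln(1+z). \tag{15}$$
This is not convex in $\ln z$, as one sees at $R=8$, $z=1$. So for $s>0$, Theorem 2(1) is not a consequence of convexity in the logarithms of the widths.

**Example 1** Take two unit segments, widths $\{1,2,3\}$ and $\alpha=0$. For $R>1$, the function $D_R$ has its unique minimum at $z=R-1$. The optimum for $R=2$ is therefore $(2,2)$, while the optima for $R=7/3$ are $(1,3)$ and $(3,1)$. For small $\kappa>0$ no other assignment becomes optimal. Thus the weaker driver calls for a wider segment, and Theorem 1 needs some hypothesis.

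**Theorem 4 (Sharpness):** *Fix $\epsilon>0$, and consider Formulation 1 on these paths with widths $\{1,2\}$.*

1. *For every $n$ there is an instance in which each of the $2^n$ assignments is the unique optimum for some $R$ with $\Lambda(R)\le1+\epsilon$. In particular, the DS/WS relation fails for $n\ge2$.*
2. *Finding an optimal assignment is NP-hard on instances with $\Lambda(R)\le1+\epsilon$.*

*If $\alpha=0$ is required, both statements hold with $2+\epsilon$ in place of $1+\epsilon$.*

**Proof:** Choose a rational $R_0\in(\sqrt2-1,1]$ with $(1+R_0)^2/2<1+\epsilon$. Put
$$\nu=\frac1{2(1+R_0)}-\frac14\ge0,\qquad \varphi_R(z)=D_R(z)-2\nu z.$$
For $\zeta\ge0$, define the rational function $R(\zeta)$ by
$$\frac1{1+R(\zeta)+\zeta}=2\nu+\frac1{2(1+\zeta)}.$$
Then $\varphi'_{R(\zeta)}(\zeta)=0$ and $R(0)=R_0$. Also $\varphi''_{R_0}(0)=\frac12-(1+R_0)^{-2}>0$. By continuity there are rationals $L,\sigma\in(0,1]$, depending only on $\epsilon$, such that for all $z,\zeta\in[0,L]$,
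$$\varphi''_{R(\zeta)}(z)\ge\sigma,\qquad 0<R(\zeta)\le2,\qquad \tfrac12\big(1+(R(\zeta)+L)(1+2L)\big)^2\le1+\epsilon .$$

Given positive integers $x_1,\dots,x_n$ with sum $M$, set
$$L_j=Lx_j/M,\qquad \kappa=\sigma L/(200M^2),\qquad \alpha=\nu/\kappa .$$
Since $R_E\le R+L$ and $\bar C_E\le1+2L$, we have $\Lambda(R(\zeta))\le1+\epsilon$.

For widths in $\{1,2\}$, the power term is $\nu\sum_jL_jw_j=\nu(3L-2z)$. The wire capacitance totals at most $2\kappa L$. By Lemma 1, adding it raises the weighted delay by an amount between 0 and $2\kappa L(R+L)\le6\kappa L$. Therefore, for $R=R(\zeta)$,
$$0\le obj(R,\mathcal W)-3\nu L-\varphi_R(z)\le6\kappa L<\frac{\sigma L^2}{32M^2}.$$

Every attainable $z$ is a multiple of $L/(4M)$. If $\zeta\in[0,L]$ is also such a multiple and $z\ne\zeta$, then
$$\varphi_R(z)-\varphi_R(\zeta)\ge\frac\sigma2(z-\zeta)^2\ge\frac{\sigma L^2}{32M^2}.$$
Consequently, if some assignment has $z=\zeta$, then every optimal assignment for $R(\zeta)$ has $z=\zeta$.

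For (1), take $x_j=2^j$. Distinct assignments then have distinct values of $z$, and we use each of these values as $\zeta$.

For (2), take $\zeta=3L/4$. An assignment has $z=\zeta$ exactly when the integers $x_j$ of its wide segments sum to $M/2$. An optimal assignment therefore decides PARTITION, which is NP-complete [12]. All numbers in the construction have polynomial length.

For the last statement, take $R_0=1$, which gives $\nu=\alpha=0$, and replace $1+\epsilon$ by $2+\epsilon$ throughout. □

### 5.2 Worst-Case Delay

For worst-case delay, the intervals in Theorem 2 cannot be replaced by finite sets, even under the Elmore model.

**Example 2** Let $s=0$, $\beta=\infty$, $\tau_1=0$ and $\tau_2=4$. Take lengths 1 and 4, widths $\{1,2\}$, and an additional unit load at the middle node. For $R=x/\kappa$, the objective is a constant plus
$$x(w_1+4w_2)+\max\Big(0,\ \frac2{w_1}+\frac4{w_2}-4\Big)+O(\kappa).$$
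Without the $O(\kappa)$ term, its values are as follows.

| | $(1,1)$ | $(2,1)$ | $(1,2)$ | $(2,2)$ |
|---|---|---|---|---|
| $x=1/2$ | 4.5 | **4** | 4.5 | 5 |
| $x=1/4$ | 3.25 | 2.5 | **2.25** | 2.5 |

For small $\kappa$, the stronger driver therefore calls for a narrower first segment.

## 6 Conclusion and Future Work

The DS/WS relation extends to the exact delay of RLC trees under exponential inputs. With continuous widths it holds for both weighted and worst-case delay. With discrete widths and weighted delay plus power, it holds up to shielding number 1, and this constant is sharp.

Three questions remain. Our results do not address the threshold delay of a step or ramp response. Theorem 2 includes no power term when $s>0$. Finally, for discrete widths with $\alpha=0$, Theorems 1 and 4 place the best constant only between 1 and 2.

## Appendix

We prove the *Support Inequality* (Lemma 5). Let $\pi$ be the active vector for $\mathcal W^*$. Then $\mathcal W^*$ is also $\mu$-stationary for the instance with $\beta=0$, weights $\pi$ and zero required times. By Eqn. (8), passing to that instance cannot decrease $\Phi^*-\Phi$, and so cannot decrease the right side of Eqn. (10). We may therefore assume that $\Phi$ is a weighted mean of delays.

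If $\eta>0$, $\eta_j>0$ and $\sum_j\eta_j\le\eta$, then
$$\sum_j\eta_j\big(e^{x_j/\eta_j}-1\big)\ \ge\ \eta\big(e^{\sum_jx_j/\eta}-1\big). \tag{16}$$
This is Jensen's inequality with weights $\eta_j/\eta$ and the remaining weight at 0. With one term, it shows that the right side of Eqn. (10) is nonincreasing in $\eta$. So it suffices to treat $\eta=\min(\mu,C^*)$.

We use induction from the leaves, noting that Eqn. (10) becomes an equality when $\mathcal W=\mathcal W^*$. A leaf has no widths, so there is nothing to prove for it.

### 1 The Subtree at a Node

Let $S=T_v$, and use the notation of Lemma 4(1). If $\theta_j>0$, put $\eta_j=\min(\mu\theta_j,C_j^*)$ and $x_j=\mu\theta_j(\Phi_j^*-\Phi_j)$. By induction,
$$C_j-C_j^*\ge\eta_j\big(e^{x_j/\eta_j}-1\big).$$
If $\theta_j=0$, then $\mathcal W^*$ has minimum widths on $T_{E_j}$, so $C_j-C_j^*\ge0$. At least one of these inequalities is strict, because $\mathcal W\ne\mathcal W^*$.

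A sink at $v$ has zero delay within $S$, so $\sum_jx_j=\mu(\Phi^*-\Phi)$. Also $\sum_j\eta_j\le\min(\mu,C^*)$. Summing over $j$ and applying Eqn. (16) proves Eqn. (10).

### 2 The Subtree at a Segment

Let $S=T_E$ with $E=(u,v)$. Put $g=\mu-C^*$, $V=\exp\Phi_{T_v}$ and $\mu_v=N^*/B^*$. By Lemma 4(2) and induction, Eqns. (11) and (12) apply to $T_v$ and give
$$V(\mu_v+X-X^*)\ge V^*\mu_v, \tag{17}$$
$$\mu_v\ln(V/V^*)+X^*\ln(X/X^*)\ge0. \tag{18}$$
Both are strict unless $\mathcal W$ and $\mathcal W^*$ agree on $T_v$.

(Case 1: $g\le0$.) Here $\eta=\mu$, and the claim is $VN>V^*N^*$. Since $g\le0$, the function
$$B(w)=1+ac+bg+ag/w+bcw$$
is nondecreasing. Hence $B(w)\ge B^*>0$ for $w\ge w^*$. For these $w$ and all $X>0$,
$$\frac{\partial N}{\partial w}=c+cB+qB'(w)>0.$$
Stationarity of $w^*$ now forces it to be the minimum width. Thus $w\ge w^*$, and by Eqn. (17),
$$VN(g,w,X)\ \ge\ VN(g,w^*,X)=B^*V(\mu_v+X-X^*)\ \ge\ B^*V^*\mu_v=V^*N^*.$$
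The first inequality is strict if $w\ne w^*$. Otherwise the assignments differ on $T_v$, and the second is strict.

(Case 2: $g>0$.) Here $\eta=C^*$, and the claim is $G>G^*$ for $G=\mu\Phi+C^*\ln C$. Since $e^\Phi=VA$ and $\mu=g+C^*$,
$$G=\mu\ln V+\Xi,\qquad\text{where}\quad \Xi=g\ln A+C^*\ln J,\quad J=AC=cwA+q .$$
Both $A=1+ac+bX+aX/w+bcw$ and $J$ are posynomials in $(w,X)$. Hence $\Xi$ is convex in $(\ln w,\ln X)$ [8]. For fixed $X$ it is strictly convex in $\ln w$, because $g>0$ and $A$ contains two different powers of $w$.

We have $C^*/J^*=1/A^*$ and $gA+J=N$. So the gradient of $\Xi$ at $(w^*,X^*)$ is $\nabla N/A^*$. Using the tangent plane in the logarithmic variables, together with $\partial N/\partial X=B$ and $\mu=B^*\mu_v/A^*$, we obtain
$$G-G^*\ \ge\ \frac{w^*}{A^*}\Big(\frac{\partial N}{\partial w}\Big)^{\!*}\ln\frac{w}{w^*}\ +\ \frac{B^*}{A^*}\Big(\mu_v\ln\frac V{V^*}+X^*\ln\frac X{X^*}\Big).$$
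The first term is nonnegative by stationarity of $w^*$, and the second by Eqn. (18). If the assignments differ on $T_v$, the second term is positive. Otherwise $X=X^*$ and $w\ne w^*$, so the tangent inequality is strict. In both cases $G>G^*$. □
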